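# Balanced Partition of Minimum Spanning Trees and Tours into Any Number of Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a job is shared among $k$ machines, $k$ need not be small. We consider partitioning $n$ points into $k$ subsets so that the heaviest of their minimum spanning trees is as light as possible, with $k$ part of the input. For every fixed $\varepsilon>0$ we give a polynomial-time $(2+\varepsilon)$-approximation in metrics of bounded doubling dimension, and in shortest-path metrics of graphs that exclude a fixed minor. In the plane it runs in time $O(n\log n\log\log n)$, and every factor below $3/2$ is NP-hard. We obtain the factor $2+\varepsilon$ also for min-max tree cover in these metrics, and for $k$ closed tours without depots in the plane.

## 1 Introduction

Suppose that $k$ robots share the work on a sheet of metal, or that $k$ salespersons share a list of customers. The job ends when the busiest one finishes. Motivated by such applications, Andersson, Gudmundsson, Levcopoulos and Narasimhan [1] introduced the *Balanced Partition Minimum Spanning Tree problem* ($k$-BPMST).

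*Problem 1.* Given a set $\mathcal S$ of $n$ points in a metric space and an integer $k$, partition $\mathcal S$ into at most $k$ sets $\mathcal S_i$ so as to minimize $\max_i|M(\mathcal S_i)|$. Here $|M(A)|$ is the weight of a minimum spanning tree (MST) of $A$.

For points in the plane they obtained the factor $4/3+\varepsilon$ when $k=2$, and $2+\varepsilon$ for every constant $k$. Their running time is exponential in $k$.

Most later work concerns *min-max tree cover*, in which the $k$ trees may overlap. For arbitrary $k$, Even et al. [2] and Arkin et al. [3] gave the factor 4, and Khani and Salavatipour [4] improved it to 3. Qiao et al. [5] recently obtained the factor 3 for Problem 1 itself. We know of no better published factor, even in the plane. (The Euclidean bounds of [6] are relative to $|M(\mathcal S)|/k$, which is not a lower bound on the optimum.) In general metrics, tree cover is NP-hard to approximate below $3/2$ [7]. For $k$ closed tours without depots, Yu and Liu [8] gave the factor 5.

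We reach the factor $2+\varepsilon$ for all $k$: for trees in doubling and minor-free metrics, and for tours in the plane. Our starting point is local search analyzed by separators, as in [9, 10]. This leaves a solution with slightly too many parts. For $k$-median, the surplus can be removed at a small average cost [11, 12], but a min-max objective permits no such averaging.

The main new idea is that the errors of local search can pay for themselves. Errors arise only where our solution and an optimal one overlap in a large connected pattern. We show that in any such pattern, doubling the weight limit saves a constant fraction of the parts. This saving exceeds the error.

Section 2 proves the lower bound of $3/2$ in the plane. Section 3 presents the algorithm for trees. Section 4 treats tours, using a depot-free form of the scheme of Monroe and Mount [13] for constantly many tours. Euclidean computations are in the real-RAM model.

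## 2 NP hardness of approximation

We reduce from the following problem, which is NP-hard [14].

*Problem 2.* Given a planar graph of maximum degree 3 without isolated vertices, and an integer $c$, is there a vertex cover of size at most $c$?

**Lemma 1.** *If $k$ is part of the input, it is NP-hard to approximate $k$-BPMST in the Euclidean plane within any constant factor below $3/2$.*

*Proof.* Fix a rational $0<\eta<1/10$. Draw the graph without crossings along the lines of a grid of polynomial size [15], with an integer grid unit of at least $20/\eta$. At each vertex choose an unused direction, and call the opposite one the *middle* direction. Create the following points.

- For each vertex $v$ and incident edge $e$, place a *pin* on $e$. It lies at $v$ if $e$ leaves in the middle direction, and at distance $1/2$ from $v$ otherwise.
- Along each edge $e$, between its pins, place a *wire* with an odd number $2j_e+1$ of points. Its ends are at distance 1 from the two pins, it includes all bends, and consecutive distances lie in $[1-\eta,1]$. The straight stretches are long enough to allow either parity.

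Put $k=c+\sum_e(j_e+1)$. We show that a partition of value at most 1 exists if there is a cover of size $c$, and that one of value below $3/2-\eta$ exists only if there is such a cover.

**If.** The pins of each cover vertex lie on a unit segment and form one set. Each wire has at most one pin left. The wire and this pin split into $j_e+1$ sets of at most two consecutive points.

**Only if.** All distances are at least $1/2$, and those from a wire point are at least $1-\eta$. So a set containing a wire point has at most two points. Different wires are at least $3/2$ apart, and a pin of $v$ can be paired with a wire point only if that point is a wire end at $v$.

Let $U$ contain the vertices $v$ for which some set consists only of pins of $v$. If $v\notin U$, every pin of $v$ is paired with a wire end, and hence every wire end at $v$ is paired with a pin. The wire of $e$ meets at least $j_e+1$ sets, and at least $j_e+2$ if neither endpoint of $e$ is in $U$. Thus $|U|$ plus the number of edges missed by $U$ is at most $c$, which gives the cover. □

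## 3 A $2+\varepsilon$ approximation algorithm

Let $G$ be a connected graph with vertex set $\mathcal S$ and nonnegative edge lengths. Distances, and hence MSTs of subsets, refer to shortest paths in $G$. We assume that either

(a) this metric has bounded doubling dimension, or

(b) $G$ excludes a fixed minor.

Case (a) includes point sets in $\mathbb R^d$ for fixed $d$, with $G$ complete.

Let $\tau$ be the least value such that $k$ subtrees of $G$, each of length at most $\tau$, cover $\mathcal S$. This is the optimum of min-max tree cover, and a lower bound for Problem 1. Let $\varepsilon=1/q$ for an integer $q\ge12$. Until Section 3.5, assume that lengths are scaled so that $\tau\le1-6\varepsilon$.

Call a set $A$ *good* if $|M(A)|\le2$. Our aim is a partition into at most $k$ good sets.

### 3.1 Splitting and contracting

Part (ii) of the next lemma sharpens the bound $2/m$ of [1, Lemma 3] to $2/(m+1)$. The same constant is known for overlapping subtrees [16].

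**Lemma 2.** *(i) Every subset of the vertices of a tree of length at most 1 is good. (ii) The vertices of a tree of length $W$ can be partitioned into at most $\max(1,\lceil W\rceil-1)\le\max(1,W)$ good sets.*

*Proof.* For (i), double the tree and take shortcuts.

For (ii), it suffices to show that if $W>2$, we can remove a good set and leave a tree of length at most $W-1$. Root the tree, and take a lowest vertex $v$ whose subtree has length more than 2. A *branch* is the subtree of a child of $v$ together with its edge to $v$. If a branch has length at least 1, remove the subtree of that child.

Otherwise let $1>b_1\ge b_2\ge\cdots$ be the branch lengths. Take the least $j$ with $\sigma=b_1+\dots+b_j\ge1$. Then $j\ge2$ and $\sigma<1+b_j$. Remove the first $j$ subtrees, and join their roots in the order $1,3,\dots,j,2$. The resulting tree has length at most $2\sigma-b_1-b_2<2$. □

As in [4], we first group the points using short edges. An edge is *short* if its length is at most $\varepsilon$. The components formed by the short edges are the *nodes* of a graph $H$. The weight of a node is the length of its MST. Two nodes are adjacent if $G$ has an edge of length at most 1 between them, and the shortest such edge gives the length. All weights and lengths in $H$ are rounded up to multiples of $\varepsilon^2$. A node is *large* if its weight exceeds 1, and *small* otherwise.

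For a subgraph $K$ of $H$, let $w(K)$ be the sum of its node weights and edge lengths. We identify $K$ with its set of points when convenient. If $K$ is connected, then $|M(K)|\le w(K)$, and $K$ has at most $w(K)/\varepsilon+1$ nodes. Such a $K$ is *light* if $w(K)\le1$, and *heavy* otherwise.

**Lemma 3.** *$H$ has a spanning forest $O$ whose components $K$ can be assigned positive integers $m(K)$ with $\sum_K m(K)\le k$ and $(1+2\varepsilon)w(K)\le m(K)$.*

*Proof.* Take the union of an optimal tree cover and all short edges. Consider a component containing $m$ of the trees. These trees and at most $m-1$ short edges connect it, so its MST has length at most $m(\tau+\varepsilon)\le m$.

By Kruskal's algorithm, this MST contains an MST of each node. Its remaining $j\le m/\varepsilon$ edges give a tree $K$ in $H$. Rounding adds at most $(2j+1)\varepsilon^2\le3\varepsilon m$. Hence $w(K)\le m(\tau+4\varepsilon)\le m(1-2\varepsilon)$. Put $m(K)=m$. □

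### 3.2 Local search

Suppose the edges of a subgraph of $H$ are partitioned into *regions*. The *boundary* $\partial R$ of a region $R$ consists of the small nodes touched by both $R$ and another region.

**Lemma 4.** *For every $\gamma>0$ there is a constant $r(\gamma)$, depending also on $\varepsilon$ and on the class in (a) or (b), with the following property. Every subgraph $D$ of $H$ with $\nu$ nodes can be divided into regions that each touch at most $r(\gamma)$ nodes and satisfy $\sum_R|\partial R|\le\gamma\nu$.*

*Proof.* In case (b), $D$ is a minor of $G$. Its subgraphs therefore have balanced separators of square-root size [17]. Recursive separation gives regions with at most $r$ nodes and total boundary $O(\nu/\sqrt r)$ [18].

In case (a), small nodes have diameter at most 1, and distinct nodes are more than $\varepsilon$ apart. So the number of nodes reachable from a small node in $j$ steps through small nodes is bounded by a fixed polynomial in $j$. In particular, small nodes have degree at most some constant $\Delta$.

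In the subgraph of $D$ induced by the small nodes, grow a breadth-first ball until one more step would enlarge it by a factor of at most $1+\gamma/(2\Delta)$. By the polynomial bound, this happens at bounded radius. Form a region from all unassigned edges of $D$ incident to the ball, remove the ball, and repeat. Each edge between two large nodes forms its own region. At most $\gamma\nu/2$ edges join different balls, and each contributes at most 2 to the total boundary. □

For an edge set $F$, viewed as a spanning subgraph of $H$, define
$$\Phi(F)=\sum_{K\text{ component of }F}\max\bigl(1,(1+\varepsilon)w(K)\bigr).$$
The procedure LocalSearch($\gamma$) starts with $F=\emptyset$. As long as $\Phi$ can be decreased by changing edges among at most $r(\gamma)$ nodes, it makes such a move. The value $\Phi$ is a multiple of $\varepsilon^3$ and can decrease by at most $n$ in total, so there are at most $n/\varepsilon^3$ moves.

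Let $F$ be the result, and let $D$ be a component of $F\cup O$ with $\nu$ nodes. Let

- $f_D$ be the number of good sets that Lemma 2 produces from the components of $F$ in $D$;
- $k_D$ be the sum of $m(K)$ over the components of $O$ in $D$;
- $h_D$ be the total weight of the heavy components of $F$ and of $O$ in $D$.

**Lemma 5.** $f_D+\varepsilon h_D\le k_D+2\gamma\nu$.

*Proof.* Let $\Phi_D$ be the part of $\Phi$ contributed by $D$. We first show that $\Phi_D(F)\le\Phi_D(O)+2\gamma\nu$. This is clear if $\nu=1$, so assume $\nu>1$.

Write the contribution of a component $K$ as $(1+\varepsilon)w(K)$ plus a *deficit*. The deficit lies in $[0,1]$, and is zero if $K$ contains a large node. Divide $D$ by Lemma 4, and for each region $R$ consider the move to $F_R=(F\setminus R)\cup(O\cap R)$.

A component is *inside* $R$ if all its nodes are small, touched by $R$, and not in $\partial R$. The graphs $F_R$ and $O$ have the same components inside $R$. Any other component touched by $R$ contains a large node or a node of $\partial R$. Components not touched by $R$ are unchanged by the move. Let $d_R$ denote the total deficit inside $R$, and $\operatorname{len}$ the total edge length. Local optimality gives
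$$0\le(1+\varepsilon)\bigl(\operatorname{len}(O\cap R)-\operatorname{len}(F\cap R)\bigr)+d_R(O)-d_R(F)+|\partial R|.$$
Sum over $R$. A component of $F$ in $D$ that has positive deficit and is inside no region contains a boundary node, so there are at most $\gamma\nu$ of these. The claimed inequality follows.

By Lemma 2, a component $K$ of $F$ yields at most as many sets as its contribution to $\Phi$. By Lemma 3, a component $K$ of $O$ contributes at most $m(K)$. In both cases there is a further slack of $\varepsilon w(K)$ when $K$ is heavy. □

### 3.3 Saving one set

Call the components of $F$ in $D$ *red*, and those of $O$ in $D$ *blue*. Let $B$ be the bipartite graph in which a red and a blue component are adjacent if they share a node. It is connected. In this subsection and the next, distances between components are measured in $B$.

A family of light components of one color is *reducible* if its union can be partitioned into fewer good sets, each a union of nodes. The next lemma is the central step. It uses neither (a) nor (b).

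**Lemma 6.** *Let $\rho=3q^2+6$. Suppose $B$ has more than six vertices, and all components within distance $\rho$ of a component $z$ are light. Then there is a reducible family, of one of the two colors, within distance $\rho-1$ of $z$.*

*Proof.* Suppose not. We first establish the following property.

(∗) *Any $i\le3$ components of one color within distance $\rho-3$ of $z$ have at least $i+1$ neighbors.*

If they have fewer than $i$ neighbors, restrict those neighbors to the union of the family. By Lemma 2(i), this shows that the family is reducible.

If they have exactly $i$ neighbors, then some neighbor $y$ meets a component $x$ outside the family, since $B$ is connected and has more than $2i$ vertices. Add to the family all components that meet $y$. Its union is covered by the good set $x\cup y$, the other $i-1$ neighbors, and the added components other than $x$. This is one set fewer than the family has. Keep $x\cup y$ intact and trim the other sets to obtain a partition, again using Lemma 2(i). This proves (∗).

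*A locally shortest edge.* Order the edges of $H$ by length, breaking ties in a fixed way. Represent each light component by the MST of the subgraph of $H$ induced by its nodes. An edge of such a tree is *crossing* if its ends lie in different components of the other color. By (∗), every tree within distance $\rho-3$ of $z$ has a crossing edge.

Starting from $z$, repeatedly move to a tree within distance 3 whose shortest crossing edge is strictly shorter. There are at most $q^2$ possible lengths, so we stop at a tree $s$ within distance $3q^2$ of $z$. By symmetry, assume $s$ is red. Let $\lambda$ be the length of its shortest crossing edge.

Consider an edge $g$ of a tree $x$ within distance 2 of $s$. We claim that $g$ has length at least $\lambda$ unless it belongs to trees of both colors. This is clear if $g$ is crossing. Otherwise its ends are joined by a path in a tree of the other color, and all edges of this path precede $g$ in the order. The path leaves the node set of $x$, since $g$ is in the MST of that set. So the path contains a crossing edge, and this edge has length at least $\lambda$.

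Contract the edges common to both colors. Call the resulting vertices *blocks*, and include the contracted edges in their weights. Each block is a subtree of one red and one blue tree. All remaining edges of trees within distance 2 of $s$ have length at least $\lambda$.

Below, a tree may *take* a subtree located elsewhere. By the triangle inequality, this adds at most the weight of the subtree plus that of a connecting path. The inner blocks of the path need not be taken.

*Saving a blue tree.* Let the shortest crossing edge of $s$ join the blue trees $y$ and $y'$, and let $U$ be their set of blocks. Let $T$ be an MST of $U$ using the red and blue edges with both ends in $U$. Then $w(T)\le2+\lambda$.

Suppose a leaf $b$ of $T$ lies in a red tree that is not contained in $U$. That red tree meets a third blue tree $y''$, which can take $b$ at cost at most 1. Also $w(T-b)\le2$. So $\{y,y',y''\}$ is reducible, a contradiction.

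Thus every leaf of $T$ lies in a red tree contained in $U$. By (∗), there is only one such red tree, say $x$, and at least two other red trees meet $U$.

*Saving the red tree $x$.* Let $X_1,X_2,\dots$ be the components of the subgraph of $T$ induced by the blocks of $x$. Let $\ell_i$ be $w(X_i)$ plus the length of a shortest edge of $T$ leaving $X_i$. Let $x_i\ne x$ be the red tree at the other end of this edge. We claim that
$$\sum_{i\ne j}\ell_i\le1\qquad\text{for every }j.\tag{1}$$
Root $T$ at a block of $X_j$, and delete the parent edges of all other blocks of $x$. Each remaining component contains a block of $x$, so the edges of $x$ reconnect them. By minimality of $T$, the deleted edges are no longer in total than the edges of $x$. They include all edges of each $X_i$ and, for $i\ne j$, one edge leaving $X_i$. Adding the block weights and using $w(x)\le1$ gives (1).

If the trees $x_i$ are not all the same, let $x_i$ take $X_i$. By (1), no tree gains more than 1, and we have a reducible family. So all $x_i$ equal one tree $x_0$. By (1), $x_0$ can take all the $X_i$ except any one of our choice. It remains to place one of them elsewhere.

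Let $Z$ be the set of blocks of $U$ in neither $x$ nor $x_0$. It is nonempty and contains no leaf of $T$. An *arm* at $v\in Z$ is a path in $T$ from $v$ to the first block of $x$ it meets, together with the $X_i$ reached. Its weight excludes $v$. Every edge of $T$ at $v$ starts an arm, because all leaves are in $x$. The red tree containing $v$ can take $X_i$ at a cost of at most the weight of the arm.

Suppose $Z$ contains two blocks. At each, choose an arm whose first edge is not on the path between them. The two arms are disjoint and avoid an edge of that path, so their weights sum to at most $w(T)-\lambda\le2$. One has weight at most 1, and we obtain a reducible family.

Finally, suppose $Z=\{v\}$, with $v$ in the red tree $x'$. Some arm at $v$ has weight at most $w(T)/2\le1+\lambda/2$. By (∗), $x'$ has at least two blocks, and hence a leaf $b\ne v$. This leaf lies outside $U$, in a third blue tree $y''$. The only red trees meeting $U$ are $x,x_0,x'$. So (∗), applied to $y,y',y''$, shows that $y''$ meets a fourth red tree $x''$.

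Let $x''$ take $b$ through $y''$, at cost at most 1. Now $w(x'-b)\le1-\lambda$, so $x'-b$ can take the $X_i$ of the arm and remain good. Let $x_0$ take the rest of $x$. Then $\{x,x_0,x',x''\}$ is reducible, a contradiction. □

### 3.4 Saving many red sets

Lemma 6 may produce a blue family, which the algorithm cannot use directly. We now turn savings of either color into red savings.

The statement is made for two arbitrary partitions, so that it also applies to tours. The graph $B$ and reducibility are defined as before. For integers $p\ge2$ and $\rho\ge1$, put
$$Q=p^{\rho+1},\qquad\beta=\frac1{8pQ^2}.$$

**Lemma 7.** *Let $\nu$ nodes be partitioned into red sets and also into blue sets. Suppose some sets are declared regular, so that:*

1. *each regular set has at most $p$ nodes, and all its subsets are good;*
2. *at most $\beta\nu$ nodes belong to an irregular set;*
3. *if all sets within distance $\rho$ of $z$ are regular, there is a reducible family within distance $\rho-1$ of $z$;*
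4. *each component of the subgraph of $B$ induced by the regular sets has at most $t$ red sets;*
5. *the regular blue sets outnumber the regular red sets by at most $\beta\nu$.*

*Then there are at least $\beta\nu/t$ pairwise disjoint reducible families, each of at most $t$ regular red sets.*

*Proof.* Call a set *clean* if its ball of radius $\rho$ contains only regular sets. At most $\beta\nu$ regular sets have an irregular neighbor. From each of them, at most $Q$ sets can be reached within $\rho$ steps through regular sets. Hence the number of clean sets is at least
$$(1-\beta)\nu/p-\beta Q\nu\ge\nu/(2p).$$
The ball of a clean set meets at most $Q^2$ such balls. We can therefore select at least $4\beta\nu$ disjoint ones. By condition 3, each contains a reducible family together with all its neighbors. Select one family in each.

Let $Z$ be a component as in condition 4, with $a_Z$ red sets, $b_Z$ blue sets and $s_Z$ selected families. Let $u_Z$ count the nodes of its red sets that lie in irregular blue sets.

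Suppose the red sets of $Z$ do not form a reducible family. Then all its selected families are blue, and their unions lie in the union of its red sets. Partition this last union using the reduced blue families, the restrictions of the other blue sets of $Z$, and $u_Z$ single nodes. All these sets are good, so $a_Z\le b_Z-s_Z+u_Z$.

If the red sets of $Z$ do form a reducible family, then $s_Z+a_Z-b_Z\le2a_Z\le2t$. Let $N$ be the number of components of this kind. Conditions 5 and 2 give
$$3\beta\nu\le\sum_Z(s_Z+a_Z-b_Z)\le\beta\nu+2tN,$$
so $N\ge\beta\nu/t$. □

### 3.5 The approximation algorithm

Take $p=q+1$, $\rho$ from Lemma 6, and $\beta$ as above. Then choose, in this order,
$$\gamma_0=\frac{\beta}{4p},\qquad t=r(\gamma_0),\qquad\gamma=\min\Bigl(\frac{\beta\varepsilon^2}{8},\frac{\beta}{2t^2}\Bigr).$$
Given a guess $L$ for $\tau$, the algorithm performs the following steps.

**step 1:** Scale the lengths so that $L=1-6\varepsilon$, and construct $H$.

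**step 2:** Compute $F$ by LocalSearch($\gamma$).

**step 3:** Greedily choose a maximal collection of pairwise disjoint reducible families, each of at most $t$ light components of $F$. Replace each family by fewer good sets.

**step 4:** Split the heavy components of $F$ by Lemma 2, and output all resulting sets.

**Theorem 1.** *Fix $\varepsilon>0$ and a class of metrics as in (a) or (b). For arbitrary $k$, a partition into at most $k$ sets with $|M(\mathcal S_i)|\le(2+\varepsilon)\tau$ can be computed in polynomial time. This is a $(2+\varepsilon)$-approximation for both $k$-BPMST and min-max tree cover. For points in the Euclidean plane, the time is $O(n\log n\log\log n)$, independently of $k$.*

*Proof.* All output sets are good. We show that there are at most $k$ of them whenever $L\ge\tau$.

Consider a component $D$ of $F\cup O$ with $\nu$ nodes and *excess* $E_D=f_D-k_D\ge1$. Lemma 5 gives
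$$1\le E_D\le2\gamma\nu,\qquad h_D\le2\gamma\nu/\varepsilon.\tag{2}$$
Divide $D$ by Lemma 4, this time with parameter $\gamma_0$. Declare a red or blue component regular if it is light and contains no boundary node. We verify the conditions of Lemma 7.

1. This follows from Lemma 2(i) and the choice of $p$.
2. Heavy components contain at most $2h_D/\varepsilon\le\beta\nu/2$ nodes. Irregular light components contain at most $2p\gamma_0\nu=\beta\nu/2$ nodes.
3. By (2), $\nu\ge1/(2\gamma)$. Thus $B$ has at least $(1-\beta)\nu/p>6$ vertices, and Lemma 6 applies.
4. The nodes of a connected collection of regular components are small and avoid all boundaries. So they are all touched by one region, and there are at most $t$ of them.
5. There are at most $k_D<f_D$ regular blue components. Also, $f_D$ exceeds the number of regular red components by at most $\gamma_0\nu+h_D\le\beta\nu$.

Hence $D$ contains at least $\beta\nu/t\ge2\gamma\nu t\ge tE_D$ disjoint reducible red families of size at most $t$. Collect these over all $D$ with positive excess. By maximality, each meets a family chosen in step 3, and a chosen family meets at most $t$ of them. So step 3 saves at least $\sum_D\max(0,E_D)$ sets, and the output has at most $\sum_Dk_D\le k$ sets.

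To find $L$, let $W$ be the weight of an MST of $G$ after its $k-1$ longest edges are removed. Then $W/k\le\tau\le W$, and the case $W=0$ is trivial. Binary search over the $O(\log n)$ values $W(1+\varepsilon)^{-i}$ in this range finds a successful $L\le(1+\varepsilon)\tau$ in $O(\log\log n)$ runs. The resulting factor is $2(1+\varepsilon)/(1-6\varepsilon)$, and rescaling $\varepsilon$ gives the stated one. Expanding MST edges into shortest paths gives a tree cover.

Next consider the running time. Step 2 makes $O(n)$ moves, each chosen from polynomially many candidates. In step 3 a family has at most $tp$ nodes, so a constant number of MST computations decides reducibility. Thus the time is polynomial.

In the plane, let $G$ be a $(1+\varepsilon)$-spanner with $O(n)$ edges, built in time $O(n\log n)$ [19]. Its metric is doubling, and $\tau$ grows by a factor of at most $1+\varepsilon$. By the proof of Lemma 4, step 2 needs only two kinds of move: changing edges at a connected set of boundedly many small nodes, or changing one edge between large nodes. There are $O(n)$ such candidates. The deficit of a component is found by exploring at most $p+1$ nodes, stopping at any large node. So a candidate is evaluated in constant time, and a move affects only constantly many candidates. Step 2 therefore takes time $O(n)$.

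Step 3 needs only families contained in a connected set of at most $t$ small nodes, and each point belongs to constantly many of these. We test them with Euclidean MSTs, which accepts every family that is reducible in the spanner metric. This takes time $O(n\log n)$. So does step 4, when each tree is processed from the leaves upward. □

## 4 Balanced tours in the plane

For a planar point set $A$, let $c(A)$ be the length of a shortest closed tour through $A$. We now minimize $\max_ic(\mathcal S_i)$. Doubling the trees of Theorem 1 would give only the factor $4+\varepsilon$, so we apply the method directly.

We need a subroutine for constantly many tours. Fix $r$ and $\varepsilon$. Given a set of diameter at most $r$ that can be covered by $j\le r$ tours of length at most $L$, where $L\ge1$, it finds $j$ such tours of length at most $(1+\varepsilon)L$ in polynomial time.

This is the algorithm of Monroe and Mount [13] with the depot omitted. They extend Arora's dynamic program [20] by storing a portal pairing and a rounded length for each tour, and derandomize by trying all shifts. The depot enters in two places. One is a constraint at its quadtree leaf, which we drop. The other is a bound on the diameter for the initial rounding, which we have by assumption.

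**Theorem 2.** *For every fixed $\varepsilon>0$, the min-max problem for $k$ closed tours without depots in the Euclidean plane has a polynomial-time $(2+\varepsilon)$-approximation, with $k$ part of the input.*

*Proof.* The optimum lies between $W/k$ and $2W$. By the same search as before, we may assume that it is at most 1. Call $A$ *light* if $c(A)\le1+\varepsilon$, and *good* if $c(A)\le2+2\varepsilon$. Both properties pass to subsets, and the union of two intersecting light sets is good.

*Removing dense areas.* Choose $\delta$ small in terms of $\varepsilon$, and then a large integer $C$. For a remaining point $z$, let $A_j$ be the set of remaining points within distance $j$ of $z$. Let $\mu_j$ be the length of a deterministically computed $(1+\delta)$-approximate tour of $A_j$ [20].

If $\mu_2>C$, take the least $j\ge2$ with $\mu_{j+1}\le(1+\delta)\mu_j$. Then $j\le n+2$ and $\mu_j\ge C(1+\delta)^{j-2}$. Suppose $m$ optimal tours meet $A_j$. All their points lie in $A_{j+1}$. Any $m$ points in a disk of radius $j$ have a tour of length $O(j\sqrt m)$ [21]. Joining the $m$ tours in this way shows, for large $C$, that
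$$c(A_j)\le m+O(j\sqrt m)\le(1+\delta)m+O(j^2/\delta)\le(1+\delta)m+\delta\mu_j.$$
It follows that $m\ge C/2$ and $\mu_{j+1}\le(1+O(\delta))m$.

Cut the tour of $A_{j+1}$ into $\lceil\mu_{j+1}/(1+\varepsilon)\rceil\le m$ paths of length at most $1+\varepsilon$. Their point sets are good. Output them, delete $A_{j+1}$, and decrease $k$ by their number. The remaining instance still has optimum at most 1. Repeat until $c(A_2)\le C$ around every remaining point.

*Local search.* Let $r\ge2C+2$ be a constant, fixed below. Start with singletons. Whenever the subroutine with $L=1$ covers the union of at most $r$ current sets by fewer light sets, make the replacement. Call the final sets red. Let the blue sets be a smallest partition into sets with $c\le1$. There are at most $k$ blue sets.

The points of any $A_2$ can be covered by $p=2C+1$ tours of length at most 1. By minimality and local optimality, at most $p$ sets of each color meet the unit disk around any point. So $B$ has degree at most $p$, and its balls of radius $j$ have $O(j^2)$ vertices.

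Take as nodes the nonempty red-blue intersections, which correspond to the edges of $B$. Let $D$ be a component of $B$ with $\nu$ edges. For any $\gamma>0$, ball growing as in Lemma 4 deletes at most $\gamma\nu$ edges and leaves pieces with at most $r'(\gamma)$ vertices, for a constant $r'(\gamma)$. Put $\rho=4$, define $\beta$ as for Lemma 7, and choose
$$\gamma_0=\beta/(2p),\qquad t=r'(\gamma_0),\qquad\gamma=\beta/t^2,\qquad r\ge\max(t,r'(\gamma)).$$

The red sets of a piece are covered by its blue sets and one further blue set for each deleted edge at its red sets. Hence local optimality shows that the excess $E_D$ of red over blue sets in $D$ is at most $\gamma\nu$.

*Removing the excess.* Suppose $E_D\ge1$. Then $\nu\ge1/\gamma>p^2$, so $D$ has more than $2p$ vertices. Divide $D$ with parameter $\gamma_0$, and declare the ends of the deleted edges irregular. There are at most $\gamma_0\nu$ irregular sets of each color, so conditions 1, 2, 4 and 5 of Lemma 7 hold.

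For condition 3 we use a matching argument related to Sumner's characterization of randomly matchable graphs [22]. Suppose there is no reducible family within distance 3 of $z$. Let $y_1,\dots,y_j$ be the neighbors of $z$, where $j\le p$. Since $D$ has more than $2p$ vertices, the proof of (∗) shows that any $i$ of them have at least $i+1$ neighbors. By Hall's theorem, there are distinct sets $x_1,\dots,x_j\ne z$ such that $x_i$ meets $y_i$. The $j$ good sets $x_i\cup(y_i\cap z)$ partition the union of $z,x_1,\dots,x_j$, a contradiction.

Lemma 7 now gives at least $\beta\nu/t\ge tE_D$ disjoint reducible red families. Each has at most $t$ sets and diameter at most $t$, so the subroutine with $L=2+2\varepsilon$ covers it by fewer tours. Choose a maximal disjoint collection of families of at most $t$ red sets on which the subroutine succeeds in this way, and replace them. As in Theorem 1, this removes the whole excess. All tours have length at most $2(1+\varepsilon)^2$, and rescaling $\varepsilon$ completes the proof. □

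## 5 Conclusion

The factor $2+\varepsilon$, obtained in [1] for constantly many trees in the plane, can be achieved in polynomial time for any number of trees in doubling and minor-free metrics. It can also be achieved for any number of depot-free tours in the plane. The constants hidden in the running times grow very quickly with $1/\varepsilon$.

Two questions remain open. In the plane, the approximation threshold of $k$-BPMST lies between $3/2$ and 2, unless P = NP. For general metrics we have not obtained the factor $2+\varepsilon$. Lemma 4 is the only part of the argument for trees that fails there.

## References

1. M. Andersson, J. Gudmundsson, C. Levcopoulos and G. Narasimhan. Balanced partition of minimum spanning trees. *ICCS 2002*, LNCS 2331, 26–35.
2. G. Even, N. Garg, J. Könemann, R. Ravi and A. Sinha. Min–max tree covers of graphs. *Oper. Res. Lett.* 32, 2004.
3. E. M. Arkin, R. Hassin and A. Levin. Approximations for minimum and min-max vehicle routing problems. *J. Algorithms* 59, 2006.
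4. M. R. Khani and M. R. Salavatipour. Improved approximation algorithms for the min-max tree cover and bounded tree cover problems. *Algorithmica* 69, 2014.
5. Z. Qiao, Y. Chen, G. Lin and X. Wang. Approximation algorithms for balanced spanning forest problem. arXiv:2611.39296, 2026.
6. S. Karakawa, E. Morsy and H. Nagamochi. Minmax tree cover in the Euclidean space. *J. Graph Algorithms Appl.* 15, 2011.
7. Z. Xu and Q. Wen. Approximation hardness of min–max tree covers. *Oper. Res. Lett.* 38, 2010.
8. W. Yu and Z. Liu. Improved approximation algorithms for some min-max and minimum cycle cover problems. *Theoret. Comput. Sci.* 654, 2016.
9. T. M. Chan and S. Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. *Discrete Comput. Geom.* 48, 2012.
10. N. H. Mustafa and S. Ray. Improved results on geometric hitting set problems. *Discrete Comput. Geom.* 44, 2010.
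11. V. Cohen-Addad, P. N. Klein and C. Mathieu. Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics. *SIAM J. Comput.* 48, 2019.
12. Z. Friggstad, M. Rezapour and M. R. Salavatipour. Local search yields a PTAS for k-means in doubling metrics. *SIAM J. Comput.* 48, 2019.
13. M. Monroe and D. M. Mount. A PTAS for the min-max Euclidean multiple TSP. arXiv:2112.04325, 2021.
14. M. R. Garey and D. S. Johnson. The rectilinear Steiner tree problem is NP-complete. *SIAM J. Appl. Math.* 32, 1977.
15. L. G. Valiant. Universality considerations in VLSI circuits. *IEEE Trans. Comput.* 30, 1981.
16. I. Averbakh and O. Berman. (p−1)/(p+1)-approximate algorithms for p-traveling salesmen problems on a tree with minmax objective. *Discrete Appl. Math.* 75, 1997.
17. N. Alon, P. Seymour and R. Thomas. A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.* 3, 1990.
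18. G. N. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM J. Comput.* 16, 1987.
19. P. B. Callahan and S. R. Kosaraju. Faster algorithms for some geometric graph problems in higher dimensions. *SODA 1993*.
20. S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45, 1998.
21. L. Few. The shortest path and the shortest road through n points. *Mathematika* 2, 1955.
22. D. P. Sumner. Randomly matchable graphs. *J. Graph Theory* 3, 1979.
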